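# Paths Suffice for Polyhedra: PATH-WL with Edge States Is Complete on 3-Connected Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether paths can make a graph neural network complete on a rich class of graphs. We consider PATH-WL with colors stored on directed edges and prove that it distinguishes any two non-isomorphic 3-connected planar graphs. It suffices that the path length reaches the largest number of nodes that share a face with a single node. This is 12 for fullerenes of any order, and the bound is optimal up to a constant factor. The test is local and is given neither an embedding nor a list of faces. The same conclusion holds for unmodified PATH-WL on a linear-size expansion of the input, with paths five times as long. It extends to all connected planar graphs if they are first split into their 3-connected components.

## 1. Introduction

We study when *paths* determine a graph. A graph neural network (GNN) is *complete* on a class if it can distinguish any two non-isomorphic members. Message passing is bounded by the Weisfeiler-Leman test 1-WL (Xu et al., 2019; Morris et al., 2019), so it cannot separate two fullerenes of the same order. Graziani et al. (2024) introduced PATH-WL, which aggregates the paths leaving a node together with distances to that node. They showed that it counts cycles and is incomparable to $k$-WL. They also asked on which graph classes short paths give maximal expressivity.

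Planar graphs are a natural test case. They are sparse, have unbounded treewidth, and include almost all molecules. A 3-connected planar graph can be rebuilt from its faces, but it is not clear that paths can find them. A path sees neither the chords between its later nodes nor what a cycle encloses, so a face and a separating cycle can look the same. We show that path-based refinement recovers the graph nevertheless.

**Related work.** Michel et al. (2023), Graziani et al. (2024) and Paolino et al. (2024) study the separating and counting power of path-based GNNs. For planar graphs, Kiefer et al. (2019) proved that 4-WL is complete. Building on Kiefer & Neuen (2022), García et al. (2026) lowered this to 3-WL (we number the hierarchy as Graziani et al. do). These tests are global and store at least quadratically many colors. PlanE (Dimitrov et al., 2023) is complete on planar graphs, but it receives canonical walks computed from an embedding of each 3-connected component. For outerplanar graphs, color refinement is complete after a transformation that exposes the outer cycles (Bause et al., 2025), and on connected rooted inputs (Coste et al., 2026). We know of no earlier completeness theorem for path-based refinement on 3-connected planar graphs.

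Our proof uses two classical ideas: rebuilding a tiling from local data (Dress, 1987) and finding a light face with Euler's formula (Lebesgue, 1940).

**Main contributions.** We define EDGE-PATH-WL, the analogue of 1-PATH-WL with states on directed edges. On 3-connected planar graphs, we prove that its stable colors are exactly the isomorphism classes of directed edges, once paths are long enough to go around the faces at a node. We show that this length is optimal up to a constant factor. We transfer the result to unmodified PATH-WL on a linear-size expansion, and to connected planar graphs through their Tutte decomposition.

## 2. Preliminaries

**Graph theory.** Graphs are finite and simple and may carry node and edge features. Each edge $xy$ gives two **arcs**, $(x,y)$ and $(y,x)$. Paths and cycles do not repeat nodes.

A graph is **polyhedral** if it is planar and 3-connected. We use the following standard facts (Mohar & Thomassen, 2001). A polyhedral graph has a unique embedding in the sphere. Its faces are bounded by cycles, and two faces meet in nothing, one node, or one edge. Conversely, a plane graph of minimum degree at least three with these properties is polyhedral.

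A **corner** at $x$ is the angle between two consecutive arcs leaving $x$. The faces at $x$ merge into one face of $G-x$, whose boundary cycle is the **link** of $x$. The largest length of a link is
$$\lambda(G)=\max_x\sum_{f\ni x}(|f|-2).$$

**PATH-WL.** One iteration of $d$-PATH-WL$^\ell$ recolors a node $v$ by the multiset of its paths of length at most $\ell$. A path is recorded by the colors of its nodes and their distances to $v$, where distances above $d$ are replaced by $\emptyset$. To compare two graphs, we refine their disjoint union until the partition is **stable** and compare the two color histograms.

## 3. EDGE-PATH-WL: A Path-Based WL Test on Edges

States on directed edges are common in molecular GNNs (Yang et al., 2019). We use them in place of the neighbor flag of 1-PATH-WL.

**Definition 3.1 (EDGE-PATH-WL).** The initial color $c(x,y)$ consists of the features of $x$, $y$ and $xy$. Put $c(u,v)=\emptyset$ if $(u,v)$ is not an arc. The *word* of a path $(v_0,\dots,v_m)$ with $v_0=x$ and $v_1=y$ is
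$$\big(c(v_{i-1},v_i),\;c(x,v_i),\;c(y,v_i)\big)_{i=1}^m .$$
One iteration of EDGE-PATH-WL$^\ell$ recolors $(x,y)$ by an injective hash of $c(y,x)$ and the multiset of words of all such paths with $1\le m\le\ell$.

Edge states can also be placed in the input. The **expansion** $\hat G$ has two adjacent nodes $u^1,u^2$ for each node $u$, and one node $[uv]$ for each arc. The node $[uv]$ is adjacent to $u^1$, $u^2$ and $[vu]$. Its features record the three node types and the original features.

Our proof needs only the following property of either test.

**Definition 3.2.** The *word around $x$* of a cycle $(v_1,\dots,v_m)$ in $G-x$ is $(c(v_i,v_{i+1}),c(x,v_i))_{i=1}^m$, with $v_{m+1}=v_1$. An arc coloring of a disjoint union of polyhedral graphs is **link-stable** if $c(x,y)=c(x',y')$ implies:

1. $c(y,x)=c(y',x')$, and the two arcs have the same initial color;
2. the link of $x$, read from $y$, has the same word around $x$ as some cycle starting at $y'$ has around $x'$.

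The cycle in (2) need not be the link of $x'$.

**Proposition 3.3.** *Let $G$ be a disjoint union of polyhedral graphs whose links have length at most $\ell$. Then the stable coloring of EDGE-PATH-WL$^\ell$ is link-stable. So is the coloring of the nodes $[uv]$ by 4-PATH-WL$^{5\ell}$ on $\hat G$.*

*Proof sketch.* One path runs around the link. Its labels certify the edges to $x$ and the closing edge to $y$. See Appendix A.1. □

**Time complexity.** An iteration processes $O(n\Delta^\ell)$ paths, where $\Delta$ is the maximum degree. Since $\Delta\le\lambda$, this is linear in $n$ when $\lambda$ is bounded and $\ell=\lambda$. There are $O(n)$ states and therefore $O(n)$ iterations.

## 4. The Power of Paths on Planar Graphs

Table 1 summarizes our results.

| Result | Requirement | Reference |
|---|---|---|
| EDGE-PATH-WL$^\ell$ is complete on polyhedral graphs | $\ell\ge\lambda$ | Thm. 4.1 |
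| So is 4-PATH-WL$^{5\ell}$ on the expansion | $\ell\ge\lambda$ | Thm. 4.1 |
| EDGE-PATH-WL$^\ell$ fails on a polyhedral pair | $\lambda\le5\ell+3$ | Prop. 4.3 |
| It is complete on connected planar graphs | Tutte decomposition, $\ell\ge\max(3,\lambda)$ for each piece | Thm. 4.4 |

*Table 1: Overview of results.*

### 4.1. Polyhedral Graphs

**Theorem 4.1.** *Let $G,H$ be polyhedral and $\ell\ge\max(\lambda(G),\lambda(H))$. An arc of $G$ and an arc of $H$ have the same stable EDGE-PATH-WL$^\ell$ color if and only if an isomorphism from $G$ to $H$ maps one to the other. In particular, the test distinguishes $G$ and $H$ unless they are isomorphic. The same holds for 4-PATH-WL$^{5\ell}$ on $\hat G$ and $\hat H$.*

*Proof sketch.* We show that the color of an arc determines the color sequences of its two faces. We do this for one sequence at a time, and call the faces not yet treated *holes*. A cycle that imitates a hole can leave its boundary only where several holes touch. Euler's formula supplies a hole with few such contacts. For this hole, the path around a link certifies enough corners that a false imitation would contradict 3-connectivity or the minimality of the hole. When no holes remain, the isomorphism extends from face to face because the sphere is simply connected. The complete proof is in Appendices A.2–A.5. □

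Taking $G=H$ shows that the stable colors are the orbits of arcs. The proof uses only which words occur, so the theorem survives replacing multisets of words by sets.

**Corollary 4.2.** *EDGE-PATH-WL$^{12}$ is complete on fullerenes. EDGE-PATH-WL$^{\Delta}$ is complete on planar triangulations with at least four nodes and maximum degree at most $\Delta$.*

*Proof.* Both classes are polyhedral. A node of a fullerene lies on three faces of length at most six. In a triangulation, the length of a link equals the degree. □

### 4.2. The Path Length Is Almost Optimal

**Proposition 4.3.** *For every $\ell\ge1$, there are non-isomorphic polyhedral graphs with $\lambda\le5\ell+3$ that EDGE-PATH-WL$^\ell$ does not distinguish.*

*Proof sketch.* Replace the edges of two different cubic polyhedra by long ladders. Short paths then see the same structure in both. See Appendix A.6. □

### 4.3. All Planar Graphs

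Every 2-connected graph decomposes uniquely into a tree of 3-connected graphs, cycles and bonds, glued along pairs of virtual edges, in which no two cycles and no two bonds are adjacent (Tutte, 1966). The decomposition can be computed in linear time without an embedding (Hopcroft & Tarjan, 1973).

Let $G$ be connected and planar, with at least two nodes. We build a graph $T(G)$ of linear size:

1. Take the components of all blocks as disjoint *pieces*. A bridge is a piece by itself.
2. Replace each bond by a single edge, and add to each cycle a hub adjacent to all its nodes. Every piece is now polyhedral or an edge.
3. For paired virtual edges $uv$ and $u'v'$, add *connectors* $uu'$ and $vv'$.
4. For each node of $G$, add a *master* adjacent to all its copies.

Features record these roles, the kind of each piece, and the original nodes and edges with their features.

**Theorem 4.4.** *Let $G,H$ be connected planar graphs with at least two nodes. Let $\ell\ge3$ be at least the length of every link in their polyhedral pieces. Then EDGE-PATH-WL$^\ell$ distinguishes $T(G)$ and $T(H)$ if and only if $G\not\cong H$.*

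*Proof sketch.* The proof of Theorem 4.1 matches the pieces, and the matching extends along the decomposition tree. See Appendix A.6. □

## 5. Conclusion and Future Work

With edge states, paths that go once around a node suffice to determine a polyhedral graph among all polyhedral graphs, together with its symmetries. When degrees and faces are bounded, a constant path length is maximally expressive for graphs of every order.

**Limitations.** We do not prove completeness of node-based PATH-WL on the unexpanded graph. Both graphs in a comparison are assumed to be planar. Graphs that are not 3-connected require preprocessing.

**Future work.** It remains open whether these three restrictions can be removed, and how many iterations are needed.

## A. Proofs

### A.1. Proof of Proposition 3.3

Condition (1) of Definition 3.2 is immediate for both tests. Let $(v_1,\dots,v_m)$ be the link of $x$, with $v_1=y$.

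For EDGE-PATH-WL, the word of the path $(x,v_1,\dots,v_m)$ contains the colors along the link, the colors $c(x,v_i)$, and the color $c(y,v_m)$ of the closing edge. By stability, a path with this word starts with $(x',y')$. It gives the required cycle.

In $\hat G$, consider distances from $[xy]$. For $u\notin\{x,y\}$, the node $[uw]$ has distance 3 exactly when $w=x$, and distance 4 exactly when $w=y$. Put $v_0=x$ and $v_{m+1}=y$. Start at $[xy]$ and, for $i=1,\dots,m$, traverse
$$[v_iv_{i-1}],\quad v_i^1,\quad [v_ix],\quad v_i^2,\quad [v_iv_{i+1}],$$
omitting the middle entry if $i=1$ or $v_i$ is not adjacent to $x$. This is a path of length at most $5m$.

A path from $[x'y']$ with the same colors and distances has the same form, for some nodes $v_i'$ with $v_1'=y'$. They are distinct because their first copies are distinct. They differ from $x'$ because no such copy has distance 1. The distances 3 and 4 certify the edges to $x'$ and the closing edge. For $i\ge2$, the copy $v_i'^1$ has distance 4 exactly when $v_i'$ is adjacent to $x'$, so there are no additional edges to $x'$. □

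### A.2. Copies of Faces

Until the end of A.5, let $c$ be a link-stable coloring of a disjoint union of polyhedral graphs, each embedded in its own sphere. We prove the following, which gives Theorem 4.1 by Proposition 3.3 and isomorphism invariance.

**Theorem A.1.** *Any two arcs of the same color are related by a color-preserving isomorphism of their components.*

The **word** of a face or cycle, read from one of its arcs, is its sequence of arc colors. A **copy** of a face is a cycle with the same word, with positions matched accordingly.

Let $c(x,y)=c(x',y')$, and call the cycle supplied by Definition 3.2 the *rim*. It shows that $\deg x'\ge\deg x$. By symmetry the degrees are equal, so the rim contains every neighbor of $x'$. By planarity, it visits them in their cyclic order. Hence:

> **(R)** Arcs of the same color are related by a color-preserving bijection between the arcs leaving their tails, which preserves the cyclic order up to reversal.

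Each face at $x$ has a copy $C$ formed by two consecutive edges at $x'$ and the part of the rim between them. We call $C$ **anchored** at $x'$. Its **inside** is the side containing the corner between these two edges. Two properties follow:

> **(A1)** No edge at $x'$ lies inside $C$.
>
> **(A2)** Let $z'$ be a neighbor of $x'$ on $C$, corresponding to $z$. One rim edge at $z'$ is on $C$ and the other is outside $C$. As arcs leaving $z'$, they have the colors of the two arcs next to $(z,x)$.

### A.3. Holes and Plates

We grow a set of words, closed under changing the starting arc and direction. Faces with these words are **known**, and all other faces are **holes**. Starting from the empty set, we maintain:

> **(I)** The color of an arc determines the multiset of words, read from that arc, of the known faces containing it.

An edge on two holes is a **seam**, and an edge on exactly one hole is a **border edge**. Let $h(x)$ be the number of holes at $x$. We call $x$ a **hinge** if $h(x)\ge2$. By (I) and (R), colors determine all of this.

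If $h(x)\ge1$, the hole corners divide the edges at $x$ into $h(x)$ **gaps**. A gap is either a single seam or a **fan** of known faces between two border edges. Since degrees are at least three, a hinge with $h=2$ has at most one seam.

A **segment** is a part of a hole boundary between consecutive hinges that consists of border edges. A hole with a hinge is thus a cyclic sequence of seams and segments.

Gluing the known faces along common edges gives compact surfaces, whose components we call **plates**. Each segment has a hole on one side and a plate on the other. If that plate is a disc, the **size** of the segment is the number of segments on the boundary of the plate. Otherwise its size is $\infty$. Size 1 is impossible, since a hole would then have two corners at one hinge.

**Lemma A.2.** *The colors of a segment determine its size. If there are no holes, Theorem A.1 holds.*

*Proof.* Identify two known faces that have the same word. By (I), across corresponding edges we find either two holes or two known faces with the same word. In the second case, continue the identification. When we turn around corresponding nodes, we either reach holes simultaneously or return simultaneously, since the degrees agree.

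The reachable identifications therefore form a connected, finite, unbranched cover of both plates. If one plate is a disc, the cover is that disc. Its Euler characteristic is 1, so it covers the other plate once. If there are no holes, both plates are spheres and both coverings are again isomorphisms. These isomorphisms preserve colors, and hence hinges. By (I), we can start from any two equally colored arcs that lie on known faces. □

The **elements** of a hole $f$ are its segments and its hinges with $h\ge3$, in cyclic order. The size of such a hinge is $h$. Let $k(f)$ be the number of elements, with $k(f)=0$ if $f$ has no hinge. Define
$$\omega(f)=\sum_{\text{elements }E}\Big(\frac12-\frac1{\operatorname{size}(E)}\Big).$$
Every copy of $f$ has the same sequence of seams, segments, hinges and sizes as $f$. Call $f$ **light** if $k(f)\le3$ or $\omega(f)<1$.

**Lemma A.3.** *If there is a hole, there is a light hole.*

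*Proof.* We may assume that every hole has a hinge. Take an innermost component $K$ of the union of the hole boundaries, so that at most one face of $K$ contains other components. Every other face of $K$ is a hole or is filled by a disc plate.

Form a plane graph $M$ whose nodes are the hinges of $K$, the midpoints of its seams, and one point in each face of $K$ that is not a hole. Its edges pass through the gaps at hinges. Then $M$ is connected and its faces correspond to the holes of $K$. Euler's formula gives
$$\sum_{\text{faces of }M}\Big(1-\sum_{\text{corners}}\big(\tfrac12-\tfrac1{\deg}\big)\Big)=2.$$
Nodes of degree two contribute nothing to the inner sums. Replacing the degree of the one exceptional node by $\infty$ lowers the total by 1. Hence $\sum_f(1-\omega(f))\ge1$, summed over the holes of $K$. □

Fix a light hole $f$ that minimizes first $k(f)$ and then its length. We will show that its word can be added while preserving (I). Induction and Lemma A.2 then prove Theorem A.1.

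For an arc $e$ of $f$ and an arc $a$ of the same color, let $\mu_e(a)$ count the faces whose word from $a$ equals the word of $f$ from $e$. Call the edge of $e$ **settled** if $\mu_e$ is constant. This does not depend on the direction of $e$. We must settle every edge of $f$.

Call a node of $f$ **good** if, for every copy anchored at its position, the face in the anchor corner has the same word as the copy. This holds in particular if all these copies bound faces.

**Lemma A.4.** *Both edges of $f$ at a good node are settled. If a border edge of $f$ is settled, so are the two edges of $f$ next to it.*

*Proof.* At a good position, the bijection in (R) maps corners with the word of $f$ to corners with that word. Thus $\mu_e(a)\le\mu_e(a')$ for equally colored $a,a'$, and symmetry gives equality.

Let $e$ be a settled border arc, followed on $f$ by $e'$. The hole at every arc of color $c(e)$ has the word of $f$. So $\mu_{e'}(a)$ counts the holes at $a$ whose preceding arc has color $c(e)$. By (R), colors determine the number of such faces. By (I), they determine how many are known. The other direction is symmetric. □

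**Lemma A.5.** *A copy $C$ of $f$ that is contained in the boundaries of two holes $F,F'$ bounds a hole.*

*Proof.* Otherwise, $F$ and $F'$ share an edge and $C$ bounds their union. Every element of $F$ is then an element of $C$. So $F$ is light, has $k(F)\le k(f)$, and is shorter than $f$, a contradiction. □

**Lemma A.6.** *Let $C$ be a copy anchored at $x$, and let $z$ be a neighbor of $x$ on $C$.*

1. *If $h(z)=1$, or if $xz$ is a seam and $h(z)=2$, the fan at $z$ lies outside $C$.*
2. *If $xz$ is a seam and $h(z)=3$, exactly one hole corner at $z$ lies inside $C$.*

*Proof.* In (1), all edges at $z$ that are not on $C$ lie in the fan, on the same side of $C$. By (A2), one of them is outside.

For (2), suppose that two hole corners are inside. Turning from $zx$ through the inside, we pass an entire gap $N$ before reaching the next edge $p$ of $C$. The outside rim edge $q$ then lies in the same gap as $p$. By (A2), both edges lie on holes, so they are the border edges of a fan.

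By (A2) and (R), $p$ is next to a seam, so $N$ is a seam. Thus $z$ has two seams and one fan, and so does the corresponding node of the original face. But there, by (A2), a seam has border edges on both sides. This is impossible. □

### A.4. Holes with Few Elements

Suppose that $k(f)\le3$, or that $f$ consists of three segments and no seam. Note that the hole along a segment also contains any seam attached to that segment at a hinge with $h=2$.

*No segments.* If $f$ has no hinge, each copy follows one hole. Otherwise, all nodes of $f$ have $h\ge3$, so $f$ is a triangle. An anchored copy of a triangle bounds a face: by (A1), its other two nodes would separate any inside node from the anchor. In both cases every node is good.

*One or two segments.* Extend the segments by the seams just mentioned. Two extended segments cover $f$, and one covers all of $f$ except at most one seam. Every copy lies on two holes, so every node is good by Lemma A.5.

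*Three segments and a seam.* Here $k(f)=3$, so every hinge has $h=2$. Anchor a copy at an end of a seam. The anchor corner belongs to a hole $F$. By Lemma A.6(1), both segments next to the seam lie on $F$. The remaining edges lie on the hole of the third segment. By Lemma A.5, both ends of every seam are good.

*Three segments and no seam.* We have already treated triangles. Otherwise, anchor a copy at an end of a segment of length at least two. By Lemma A.6(1), its plate is outside. The anchor corner therefore belongs to a hole containing two of the segments. By Lemma A.5, this end is good.

In each case, Lemma A.4 settles all edges.

### A.5. Holes with Four or Five Elements

In the remaining case, **every** hole has at least four elements, and $\omega(f)<1$. We first observe:

> **(S)** The ends of a segment are distinct, and only its own hole contains both.

Otherwise its hole would consist of that segment and at most one seam, and would have at most three elements.

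By (S), all sizes are at least three. Call an element **small** if it has size three, and **big** otherwise. From $\omega(f)<1$ we obtain:

- $k(f)\in\{4,5\}$, and some element is small.
- If $k(f)=5$, at most one element is big.
- Three big elements have sizes $4,4,4$ or $4,4,5$.
- Two big elements of equal size have size at most five.

Let $C$ be a copy of $f$. It **bounces** at a hinge if it enters and leaves through the same fan. The boundary of a hole never bounces. Moreover, $C$ cannot bounce at every hinge. If it did, it would be a boundary component of a plate, and $\omega(f)<1$ would put $f$ in the cases of A.4.

A **run** is a maximal sequence of segments of $C$ joined by bounces. It follows the boundary of one plate. We assign **gates** to the two sides of $C$:

- A run of $j$ segments of size $p$ gives $p-j-1$ gates to the side of its plate and $j-1$ to the other side.
- A hinge without a bounce gives one gate to each side containing at least two of its hole corners.

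Thus a run of size three, or a hinge of size three without a bounce, gives exactly one gate in total.

**Lemma A.7.**

1. *If a side of $C$ has at most two gates, then $C$ bounds a hole.*
2. *If a segment is a run by itself, the side containing its plate has a gate that does not come from this segment.*

*Proof.* Put the side in question on the left.

(1) All plates on the left of runs are discs, since the number of gates is finite. Replace each such run by the rest of its plate's boundary. This gives a closed walk $W$ that has a hole on the left of every edge and never immediately reverses an edge. It follows its left hole except at the left gates, which are:

- the inner hinges of the replacements;
- the bounces whose plate is on the right;
- the other hinges of $C$ with at least two hole corners on the left.

Suppose there are no gates. Then $W$ follows a hole $F$. Each replaced run had $p-1\ge2$ segments and was replaced by one. Any replacement would therefore give $k(F)<k(f)$ and $\omega(F)<1$, contradicting the choice of $f$. Hence $C$ bounds $F$.

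Exactly one gate is impossible. The walk would leave and return along the same hole, which has only one corner at that node.

Suppose there are two gates, at nodes $u$ and $v$. Then $W$ follows a hole $F$ from $u$ to $v$ and a different hole $F'$ back. If $u=v$, it contains both boundaries. If $u\ne v$, the holes share the seam $uv$. Since $W$ does not reverse an edge, it contains both boundaries apart from this seam.

We claim that $k(F)+k(F')\le k(f)+2$. A gate on $C$ adds at most one to the count, because its hinge belongs to both holes. A gate within a replacement adds one segment, and its fan lies between $F$ and $F'$. Either its hinge is also the other gate on $C$, and is already counted, or a second gap lies between $F$ and $F'$. That gap is the seam $uv$ or the fan of the other gate. The hinge then has $h=2$ and is not an element. This proves the claim.

Thus $k(F)+k(F')\le7$, although every hole has at least four elements. This is a contradiction.

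(2) Suppose there is no other left gate, and make the same replacements for all other runs. From the end of the segment back to its start, the walk follows one hole on the left. The segment's own hole is on the right. This contradicts (S). □

**Lemma A.8.** *No copy of $f$ bounces.*

*Proof.* Suppose that $C$ bounces. By Lemma A.7(1), each side has at least three gates. The runs and the element hinges without a bounce together number at most $k(f)-1$.

First assume that every run with a bounce has size three.

- With no big segment, there are at most five gates in total.
- With one big segment, the side opposite its plate can have three gates only if $k(f)=5$ and it receives all the other gates. This contradicts Lemma A.7(2).
- With two big segments, only one further gate exists. If their plates are on the same side, the other side has at most one gate. Otherwise Lemma A.7(2) fails on one side.

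Now assume that a run with a bounce has size $p\ge4$, so $k(f)=4$. If $p=5$, or the run has three segments, all other elements are small and there are at most five gates. Otherwise $p=4$, and the run gives one gate to each side. One of the two remaining elements is small. If the other is a hinge, there are at most five gates. If it is a segment, the side opposite its plate has at most two. Each case is a contradiction. □

Call an element of $C$ **clear** on a side if it gives that side no gate. Segments and small hinges are clear on exactly one side. Consecutive elements that are clear on the same side lie on one hole, together with the seams next to them. Lemma A.5 therefore gives:

> **(T)** If the elements of $C$ form at most two intervals, each clear on one side, with at most one hinge between the end of one interval and the start of the next, then $C$ bounds a hole.

Let $E,N$ be consecutive elements. To *anchor at $E$ towards $N$* means to anchor at $E$ if it is a hinge, and at its end nearest $N$ if it is a segment. By (A1) and Lemma A.8, the anchor corner is a hole corner. With Lemma A.6, we obtain:

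> **(C)** In such a copy, $E$ is clear inside. So is $N$, unless $N$ is a big hinge joined to $E$ by a seam.

By Lemma A.4, it suffices to find a good end for every segment and for every seam between two element hinges.

**Five elements.** Write them in order as $B,s_1,s_2,s_3,s_4$, with every $s_i$ small. If $B$ is small, every copy has five gates and bounds a hole.

Suppose that $B$ is a big hinge. A copy anchored at $B$ has at most five gates, so $B$ is good. Next, anchor at $s_1$ towards $s_2$, or conversely. Both are clear inside. Either the inside has at most two gates, or $s_3,s_4$ are clear outside and (T) applies. The pair $s_3,s_4$ is symmetric.

Suppose that $B$ is a big segment. Anchor at $B$ towards $s_1$, or conversely. Either the inside has at most two gates, or $s_2,s_3,s_4$ are clear outside and (T) applies. The element $s_4$ is symmetric.

Finally, anchor at $s_2$ towards $s_3$, or conversely. If $B$ is clear inside, the inside has at most two gates. Otherwise, each of $s_1,s_4$ joins either the interval of $s_2,s_3$ or the interval of $B$, and (T) applies.

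Thus every element hinge is good and every segment has a good end.

**Four elements.** A copy in which two consecutive elements are clear inside bounds a hole. Indeed, if both remaining elements are hinges, the inside has at most two gates. If one or both are segments, (T) applies.

By (C), this treats every element $E$ except one that is joined by seams to big hinges on both sides. Write the elements in that case as $E,y,X,y_1$.

If $E$ is a hinge, one of $E,X$ is small. Then $y$ and $y_1$ are good, which settles both edges at $E$. If $E$ is a segment and $X$ is not a big hinge, (T) applies to every copy.

It remains to treat a segment $E$ and three big hinges $y,X,y_1$. Here $h(y)\le5$. The hinges $y,y_1$ are good, by anchoring towards $E$, so all seams are settled. Let $x$ be the end of $E$ next to $y$. We show that $x$ is good.

Let $e=(y,x)$, let $p$ be the arc from $y$ to $X$, and let $q$ be the other arc next to $e$. Both $e$ and $p$ are seams. Their colors differ because $h(x)=2<h(X)$. In a copy anchored at the position of $x$, let $e',p',q'$ be the corresponding arcs from (A2). They occur in this order when we turn from $e'$ through the inside.

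*Case 1: $c(p)=c(q)$.* By (R), every arc colored $c(e)$ at $y$ lies between two arcs colored $c(p)$. If $c(e)$ occurs once, (R) shows that these are the only arcs colored $c(p)$. If it occurs more than once, then $h(y)\le5$ leaves the cyclic color patterns $e,p,e,p$ and $e,p,e,p,p$. The second violates (R).

So exactly the two arcs next to $e'$ have color $c(p)$, and $p'$ is the first of them. Both $E$ and $y$ are therefore clear inside, and the copy bounds a hole.

*Case 2: $c(p)\ne c(q)$.* By (R), the color classes at $y$ are the orbits of the color-preserving symmetries of its cyclic order. These symmetries preserve gaps, since the hole corners can be read off from the colors by starting at a seam.

As $h(y)\le5$, a nontrivial rotation or its inverse would map $p$ onto $e$ or onto the gap of $q$. The colors forbid both. The only possible nontrivial symmetry is thus one reflection $\rho$, which does not fix $e$. If it exists, the arcs occur in the order
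$$e,\;p,\;\dots,\;\rho p,\;\rho e,\;\rho q,\;\dots,\;q,$$
with possible coincidences. With or without $\rho$, when we turn from $e$ towards $p$, all arcs colored $c(p)$ precede all further arcs colored $c(q)$.

Since $p'$ precedes $q'$, the arc next to $e'$ on the inside has color $c(p)$. The seam is settled, so one face at $e'$ has the word of $f$ in this position. Only the inside face has the required next color. It is the face in the anchor corner, so $x$ is good.

All edges of $f$ are now settled. This proves Theorems A.1 and 4.1. □

### A.6. Proofs of Proposition 4.3 and Theorem 4.4

*Proof of Proposition 4.3.* Take the cube and the cubic polyhedron with eight nodes and face lengths $3,3,4,4,5,5$. Following the embedding, replace each node by a triangle. Replace each edge by a ladder of $\ell$ squares whose end rungs are sides of the two triangles.

Any two faces meet in at most a node or an edge, so both new graphs are polyhedral. An old face of length $r$ becomes a face of length $r\ell$. The graphs thus have different multisets of face lengths and are not isomorphic. Each node lies on one such face, two squares, and at most one further triangle. Hence $\lambda\le5\ell+3$.

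Both graphs are covered by the graph obtained in the same way from the infinite cubic tree. Every cycle of length less than $3\ell$ lifts to a cycle. Paths of length at most $\ell$, together with their edges to the first two nodes, therefore correspond exactly under the covering.

By induction, every arc has the color of its lifts in each iteration. In the cover, this color depends only on the position of the arc within its ladder, up to the ladder's symmetries. Both graphs have twelve ladders, so their histograms agree. □

*Proof of Theorem 4.4.* Uniqueness of the decomposition gives $T(G)\cong T(H)$ whenever $G\cong H$. Conversely, suppose that the stable histograms agree.

A path whose edges all have the colors of piece edges stays in one piece. So the coloring is link-stable on the polyhedral pieces. By Theorem A.1, equally colored piece arcs are related by a color-preserving isomorphism of their pieces. For single-edge pieces this is immediate.

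Consider a piece arc $(u,v)$. The pieces glued to it correspond to the paths $(u,v,v',u')$ in which $vv'$ and $uu'$ are connectors and $v'u'$ is a piece edge. Thus $c(u,v)$ determines the multiset of colors $c(u',v')$. We can therefore extend an isomorphism from piece to piece along the decomposition tree, each time removing the already matched parent from this multiset. This gives a color-preserving isomorphism of the decomposed blocks.

The color of a piece arc at $u$ determines the color of the arc from $u$ to its master. That color in turn determines the colors of the piece arcs at $u$, and hence the decomposed block with $u$ marked. Two blocks at a master therefore contribute multisets of arc colors that are equal or disjoint.

Corresponding masters have the same total multiset of arc colors. Their blocks can thus be matched, extending the match of the block already treated. Continuing along the tree of blocks and cut nodes gives $T(G)\cong T(H)$, and hence $G\cong H$. □
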